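\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\RR{\mathbb R}
\def\Ex{\mathbb E}
\def\DD{\Delta}
\def\Ep{\varepsilon}
\def\A{\mathcal A}
\def\B{\mathcal B}
\def\C{\mathcal C}
\def\LL{\mathcal L}
\def\PP{\mathcal P}
\def\T{\mathcal T}
\def\V{\mathcal V}
\def\dist{\mathrm{dist}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
\bf \Large Pseudo-Regret is Almost Dimension-Free on Flow Polytopes
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study online linear optimisation over the $0/1$ flows in a network with $m$ arcs. This covers the Birkhoff polytope, the permutahedra and the path polytopes. We give an algorithm with pseudo-regret $O(L^2\log^6(m)/\DD)$ against every i.i.d opponent, where $L$ bounds the difference in cost between two actions and $\DD$ is the suboptimality gap. Up to the logarithm this is the price of choosing between just two actions. The algorithm does not know $\DD$, allows several optimal vertices, and keeps the worst-case regret bound of Hedge. For permutations of $k$ items the best previous bound was $O(L^2k\log(k)/\DD)$, and we prove that Hedge, Lazy Gradient Descent and Follow-the-Leader suffer $\Omega(L^2k/\DD)$ whatever their learning rates. The proof rests on a new counting theorem for optimal flows. For paths the algorithm can be made to run in polynomial time. For general flows we leave efficiency open.
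\end{abstract}

\section{Introduction}

An online algorithm is called universal if it has $O(\sqrt N)$ regret against antagonistic costs and finite pseudo-regret against i.i.d costs. Hedge is universal on the simplex \cite{MG}, and Anderson and Leith \cite{AL} proved that Lazy Gradient Descent is universal on every polytope. Once the pseudo-regret is finite, the remaining question is its size. Much of \cite{AL} compares how the two bounds grow with dimension, with the problem of learning a permutation as the main example. In this paper we determine the correct growth up to logarithms.

Suppose the costs of any two actions differ by at most $1$ on each turn. On a polytope with $V$ vertices, Hedge has regret $O(\sqrt{N\log V})$ and pseudo-regret $O(\log(V)/\DD)$. For permutations of $k$ items the second bound is $O(k\log(k)/\DD)$, while the Gradient Descent bound is $O(k^2/\DD)$. The factor $\log V$ in the regret is unavoidable, up to a logarithm of the dimension, on every $0/1$ polytope \cite{Fan}. One might expect the same for the pseudo-regret.

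We show this is false. For permutations, paths and all other $0/1$ network flows, the optimal pseudo-regret is $1/\DD$ up to a polylogarithmic factor. It can be achieved together with the Hedge bound on regret. On permutations the familiar algorithms miss this rate by a factor almost linear in $k$.

The familiar algorithms all favour vertices with low past cost. When exponentially many vertices have nearly the same expected cost, one of them looks best by chance for a long time. However a vertex that is truly optimal must either tie exactly with each neighbour or beat it by $\DD$. This is a strong restriction. Our main technical result says that, among cost vectors which obey the restriction and roughly agree with each other, a short list of flows contains an optimum for every one. We then need a union bound over the list rather than over all vertices.

\subsection{Related Work}

Universal algorithms with full information were developed in \cite{FlipFlop,Gaillard,Sani,KGE}. Mourtada and Ga\"iffas \cite{MG} prove the $O(\log(V)/\DD)$ bound for Hedge and a matching lower bound on the simplex. Huang et al.\ \cite{Huang} prove Follow-the-Leader (FTL) has finite expected regret on polytopes with a unique optimal vertex. Tsuchiya and Ito \cite{TI} get logarithmic regret from the local shape of the domain. In our normalisation each of these bounds is at least linear in $k$ on the Birkhoff polytope. The closest work to ours is \cite{AL}. From there we take the intrinsic bound on costs, the examples, and the requirement that several optimal vertices be allowed.

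The factor $\log V$ also appears in the number of samples needed to identify an optimal solution. It appears in the analysis of sample average approximation \cite{SAA} and in combinatorial pure exploration \cite{Chen}, where it can be refined to a squared Gaussian width \cite{KS}. Chen et al.\ \cite{Chen} use designs to show the factor is necessary for some families. Part (c) of Theorem \ref{lower} is the analogous fact for pseudo-regret. To our knowledge it was not known that the factor can be removed for all network flows.

The counting theorem uses three older ideas. Describing a long cycle by a few of its nodes is central to the work of Fenner, Gurjar and Thierauf \cite{FGT} on isolating a perfect matching. Recursion on the midpoint of a path goes back to Savitch \cite{Savitch}. Cutting a digraph with no short cycles along balls is due to Seymour \cite{Seymour} and Even et al.\ \cite{ENSS}, and we use the randomised partition of \cite{CKR} for this. Mixing a specialised algorithm with a safe one is the idea of \cite{Sani}, although we use a different mixing rule to avoid a $\sqrt{\log N}$ factor.

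\subsection{Summary and Contribution}

Section 2 states the main result. Theorem \ref{main} gives a universal algorithm with pseudo-regret $O(L^2\log^6(m)/\DD)$ on every flow polytope. It follows from Theorem \ref{general}, which bounds the pseudo-regret on any polytope by a new quantity called the gap entropy.

Section 3 proves Theorem \ref{count}, that flow polytopes have gap entropy $O(\log^4m)$. This is the main part of the proof and is purely combinatorial.

Section 4 gives three lower bounds. The factor $L^2/\DD$ is necessary on $0/1$ polytopes, the familiar algorithms need an extra factor $k$ on permutations, and on some polytopes every algorithm needs the factor $\log V$.

Section 5 compares our bounds with the earlier ones on examples. Section 6 gives a polynomial-time algorithm for paths with pseudo-regret $O(L^2\log^5(m)/\DD)$, and lists open problems.

\section*{Terminology and Problem Setup}

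The domain is a polytope $\PP\subset\RR^d$ with vertex set $\V$ and $V=|\V|\ge2$. On turn $n$ we select $x_n\in\PP$ and then see the cost vector $b_n$. We assume the intrinsic bound
\begin{equation}\label{intrinsic}
|b_n\cdot(x-y)|\le L\qquad\text{for all }x,y\in\PP.
\end{equation}
The constant $L$ is known, and in the proofs of upper bounds we rescale so that $L=1$. The {\it regret} is $\max_{y\in\PP}\sum_{n\le N}b_n\cdot(x_n-y)$.

For $c\in\RR^d$ write $g_c(x)=c\cdot x-\min_{y\in\PP}c\cdot y$. When the cost vectors are i.i.d we call them $a_1,a_2,\ldots$ and write $a=\Ex[a_n]$ and $g=g_a$. The {\it pseudo-regret} is $\Ex\sum_{n=1}^\infty g(x_n)$. The {\it gap} $\DD$ is the smallest positive value of $g$ on $\V$. If there is no such value the pseudo-regret is zero, so we assume it exists. Note $\DD\le L$. We never assume the optimal vertex is unique.

Logarithms are natural and all hidden constants are absolute. If $L=1$ and $\hat a$ is the average of $t$ i.i.d cost vectors, Hoeffding's inequality says
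\begin{equation}\label{hoeffding}
P\big((\hat a-a)\cdot(u-v)\ge\Ep\big)\le e^{-t\Ep^2/2}\qquad\text{for fixed }u,v\in\PP\text{ and }\Ep>0.
\end{equation}

\subsection*{Hedge and Lazy Gradient Descent}

Hedge with rates $\eta_n$ selects the average $w_n$ of the vertices under weights proportional to $\exp(-\eta_n\sum_{i<n}b_i\cdot v)$. Unless we say otherwise $\eta_{n+1}=\sqrt{\log(V)/n}$ and $\eta_1=\eta_2$. We use two known regret bounds. The first is standard, see \cite{MG}. The second is Theorem 1 of \cite{AL} for the domain $[0,1]$, base point $-1$ and parameter $1/\beta$.

\begin{theorem}\label{known}
(a) For $L=1$ and nonincreasing rates, Hedge has regret at most $\log(V)/\eta_N+\frac18\sum_{n\le N}\eta_n$. For our rates this is $O(\sqrt{N\log V})$.

(b) Let $\beta>0$ and $y_1,y_2,\ldots\in[-1,1]$. Let $p_1=0$ and let $p_{n+1}$ be the projection of $-1+(y_1+\ldots+y_n)/(\beta\sqrt n)$ onto $[0,1]$. Then $\sum_{n\le N}(1-p_n)y_n\le1+(2\beta+2/\beta)\sqrt N$.
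\end{theorem}

\section{Universal Learning on Flow Polytopes}

Let $G$ be a digraph with $m\ge2$ arcs. Parallel arcs are allowed, while loops and isolated nodes are not. For $z\in\RR^m$ let $\partial z$ be the vector whose entry at each node is the outflow minus the inflow. Fix a vector $\omega$. A {\it flow} is a vector $v\in\{0,1\}^m$ with $\partial v=\omega$. We call $\PP$ a {\it flow polytope with $m$ arcs} if $\V$ is the image of such a set of flows under a linear map.

\begin{theorem}\label{main}
Let $\PP$ be a flow polytope with $m$ arcs. There is a deterministic algorithm, depending only on $\PP$ and $L$, with the following properties. For all cost vectors satisfying \eqref{intrinsic} and all $N$ the regret is $O(L\sqrt{N\log V})$. If the cost vectors are also i.i.d then
$$\Ex\left[\sum_{n=1}^\infty g(x_n)\right]=O\left(\frac{L^2\log^6m}{\DD}\right).$$
\end{theorem}

The network enters the proof only through the following quantity.

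\begin{definition}
Call $c\in\RR^d$ {\it gapped} if $g_c(v)\in\{0\}\cup[1,\infty)$ for all $v\in\V$. Call a family $\A$ of gapped vectors {\it $K$-close} if each $c\in\A$ has an optimal vertex $v_c$ such that
$$g_c(v_{c'})\le K\qquad\text{for all }c,c'\in\A.$$
A {\it transversal} of $\A$ is a nonempty set of vertices that contains some optimal vertex for each $c\in\A$. The {\it gap entropy} of $\PP$ is the least $\kappa\ge1$ such that, for every integer $K\ge1$, every $K$-close family has a transversal of size at most $e^{\kappa K}$.
\end{definition}

Clearly $\kappa\le\max\{1,\log V\}$. The next theorem is proved in Section 3.

\begin{theorem}\label{count}
Every flow polytope with $m$ arcs has gap entropy $O(\log^4m)$.
\end{theorem}

\subsection*{Proof Outline}

Suppose we have a list of $e^h$ vertices that contains an optimum. A fresh batch of $t$ cost vectors estimates all cost differences on the list to within $\Ep\simeq\sqrt{h/t}$. We discard the vertices that are visibly bad, and the survivors have $g\le2\Ep$. Now consider every cost vector with gap at least $\DD$ that has an optimum among the survivors and makes all survivors $2\Ep$-optimal. After division by $\DD$ these form a $K$-close family with $K\simeq\Ep/\DD$. A transversal is a new list that contains an optimum, and it replaces $h$ with about
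$$\frac{\kappa}{\DD}\sqrt{\frac ht}.$$
Repeating with fresh batches drives $h$ towards the fixed point $\kappa^2/(t\DD^2)$, which does not involve $V$. At that point the error is $\Ep\simeq\kappa/(t\DD)$.

Since $\DD$ is unknown, we simply halve $h$ at each step and keep one candidate from each list. Lemma \ref{shortlist} says one candidate is good. Lemma \ref{champion} turns this into small pseudo-regret, and Lemma \ref{mix} adds the worst-case guarantee.

\begin{definition}
Let $A\ge1$ and let $S\ge1$ be an integer. An {\it $(A,S)$-shortlist routine} takes any $t\ge1$, reads $S$ batches of $t$ cost vectors, and returns at most $S$ vertices. For i.i.d costs with $L=1$, with probability at least $7/8$ some returned vertex $v$ must satisfy
\begin{equation}\label{short}
g(v)\le\min\left\{\frac{A}{t\DD},\sqrt{\frac{2^SA}{t}}\right\}.
\end{equation}
\end{definition}

\begin{lemma}\label{shortlist}
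Let $\PP$ have gap entropy $\kappa$ and let $J\ge0$ be the least integer with $2^J\kappa\ge\log V$. There is a $(64\kappa,J+1)$-shortlist routine.
\end{lemma}

\begin{proof}
Let $h_j=2^j\kappa$ and $\Ep_j=4\sqrt{h_j/t}$. We construct lists $\LL_J,\ldots,\LL_0$ with $|\LL_j|\le e^{h_j}$, starting from $\LL_J=\V$. Given $\LL_j$, read a fresh batch with average $\hat a_j$ and let $\hat v_j$ minimise $\hat a_j$ over $\LL_j$. If $j\ge1$ define
$$\T_j=\{v\in\LL_j:\hat a_j\cdot(v-\hat v_j)\le\Ep_j\}.$$
Let $\A_j$ consist of all gapped $c$ that have an optimal vertex in $\T_j$ and satisfy $g_c\le2^{j-1}$ on $\T_j$. This family is $2^{j-1}$-close. Let $\LL_{j-1}$ be a smallest transversal, so $|\LL_{j-1}|\le e^{h_{j-1}}$. The routine returns $\hat v_J,\ldots,\hat v_0$.

Each list depends only on earlier batches. By \eqref{hoeffding}, except with probability $\sum_je^{2h_j-8h_j}<1/8$, we have
$$|(\hat a_j-a)\cdot(u-v)|\le\Ep_j\qquad\text{for all }j\text{ and all }u,v\in\LL_j.$$
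Assume this holds, and suppose $\LL_j$ contains an optimal vertex $v^*$. Then $g(\hat v_j)\le\Ep_j$. If $j\ge1$ we also have $v^*\in\T_j$ and $g\le2\Ep_j$ on $\T_j$. Write $\delta_j=2\Ep_j/2^{j-1}$. If $\delta_j\le\DD$ then $a/\delta_j$ is gapped and belongs to $\A_j$. Hence $\LL_{j-1}$ also contains an optimal vertex.

Let $j$ be the largest index in $\{1,\ldots,J\}$ with $\delta_j>\DD$, or $j=0$ if there is none. By the previous paragraph $g(\hat v_j)\le\Ep_j\le\Ep_J$. This gives the second bound in \eqref{short}. If $j\ge1$ the first bound follows from $\Ep_j\delta_j=64\kappa/t$. If $j=0$ then $g(\hat v_0)$ is either zero or lies in $[\DD,\Ep_0]$. In both cases it is at most $\Ep_0^2/\DD=16\kappa/(t\DD)$.
\end{proof}

Next we run the routine on longer and longer batches and keep the best vertex so far.

\begin{lemma}\label{champion}
Given an $(A,S)$-shortlist routine, there is an algorithm with pseudo-regret $O(AS^2/\DD)$.
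\end{lemma}

\begin{proof}
Divide the turns into epochs $e=0,1,\ldots$, where epoch $e$ has $S+1$ batches of length $t=2^e$. Throughout epoch $e$ we select one vertex $u^e$, with $u^0$ arbitrary. Give the first $S$ batches to the routine. The {\it candidates} are its output together with $u^e$. Let $u^{e+1}$ be the candidate with least cost on the final batch.

Let $\gamma(t)$ be the right-hand side of \eqref{short} for $t\le A/\DD^2$ and let $\gamma(t)=0$ otherwise. A vertex with $g<\DD$ is optimal, so \eqref{short} implies $g(v)\le\gamma(t)$. Write $G_e=\Ex[g(u^e)]$ and let $g_*$ be the least value of $g$ among the candidates. Success of the routine is independent of $u^e$. Hence $\Ex[g_*]\le\gamma(t)+G_e/8$.

A candidate $v$ with $g(v)>2g_*$ has $g(v)\ge\DD$. By \eqref{hoeffding} it wins on the final batch with conditional probability at most $\exp(-tg(v)^2/8)$. Therefore
$$G_{e+1}\le2\gamma(2^e)+\frac{G_e}4+S\phi(2^e),\qquad\phi(t)=\sup_{x\ge\DD}xe^{-tx^2/8}=O\left(\min\left\{\frac1{\sqrt t},\frac1{t^2\DD^3}\right\}\right).$$
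Summing over $t=1,2,4,\ldots$ gives $\sum t\phi(t)=O(1/\DD)$. In the sum $\sum t\gamma(t)$, the terms with $t\le2^{-S}A/\DD^2$ are at most $\sqrt{2^SAt}$ and total $O(A/\DD)$. There are at most $S$ other nonzero terms and each is at most $A/\DD$.

Multiply the recursion by $2^{e+1}$ and sum over $e<E$. Since $G_0\le1\le1/\DD$ we get
$$\sum_{e\le E}2^eG_e\le\frac12\sum_{e\le E}2^eG_e+O\left(\frac{AS}\DD\right).$$
The pseudo-regret is $(S+1)\sum_e2^eG_e$ and the lemma follows.
\end{proof}

For the worst case we use Lazy Gradient Descent in one dimension to mix with Hedge. We need the following estimate, which is proved in Appendix A.

\begin{lemma}\label{moments}
For i.i.d costs the Hedge actions satisfy $\sum_{n\ge1}\sqrt{\Ex[g(w_{n+1})^2]}=O(\log(V)/\DD)$.
\end{lemma}

\begin{lemma}\label{mix}
Let $u_n$ be the actions of a deterministic algorithm. Define $p_n$ as in Theorem \ref{known}(b) with $y_n=b_n\cdot(u_n-w_n)$ and $\beta=2\sqrt{\log V}$. The actions $x_n=(1-p_n)u_n+p_nw_n$ have regret $O(\sqrt{N\log V})$. Their pseudo-regret is at most twice that of $u_n$ plus $O(1/\DD)$.
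\end{lemma}

\begin{proof}
We have $b_n\cdot(x_n-w_n)=(1-p_n)y_n$, so the regret bound follows from Theorem \ref{known}. For i.i.d costs write $U_n=\sum_{i\le n}g(u_i)$ and $W_n=\sum_{i\le n}g(w_i)$. Then
$$y_1+\ldots+y_n=U_n-W_n+M_n,\qquad M_n=\sum_{i\le n}(a_i-a)\cdot(u_i-w_i).$$
If $p_{n+1}>0$ then $W_n<U_\infty$ or $M_n>\beta\sqrt n$. The sequence $W_n$ increases in steps of at most $1$. Hence the sum of $g(w_{n+1})$ over all $n$ with $W_n<U_\infty$ is at most $U_\infty+1$. It follows that
$$\sum_{n\ge1}g(x_n)\le2U_\infty+1+\sum_{n\ge1}g(w_{n+1})\,{\bf 1}\{M_n>\beta\sqrt n\}.$$
Given the past, each increment of the martingale $M_n$ lies in an interval of length $2$. The Azuma--Hoeffding inequality gives $P(M_n>\beta\sqrt n)\le e^{-\beta^2/2}=V^{-2}$. By Cauchy--Schwarz and Lemma \ref{moments} the last sum has expectation $O(\log(V)/(V\DD))$.
\end{proof}

Lemmas \ref{shortlist}, \ref{champion} and \ref{mix} combine to give a result for all polytopes.

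\begin{theorem}\label{general}
Let $\PP$ have gap entropy $\kappa$. There is a deterministic algorithm with regret $O(L\sqrt{N\log V})$ and pseudo-regret
$$O\left(\frac{L^2\kappa}{\DD}\log^2\left(2+\frac{\log V}\kappa\right)\right).$$
\end{theorem}

Since $\kappa\le\max\{1,\log V\}$ this bound is never of larger order than the Hedge bound.

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{general} with $\log V\le m$ and the bound on $\kappa$ from Theorem \ref{count}.
\end{proof}

\section{Counting Optimal Flows}

Here we prove Theorem \ref{count}. A $K$-close family on a linear image of the flows pulls back to a $K$-close family on the flows, and transversals map to transversals. So we assume $\V$ is the set of flows itself. Fix a $K$-close family $\A$ with its flows $v_c$. Write $r=\lceil\log_2m\rceil+1$ and note there are at most $2m$ nodes.

We describe the transversal as the outcome of a conversation. Each $c\in\A$ makes a sequence of {\it announcements}. A {\it class} is the set of all members that have made the same announcements so far. Announcements are written in {\it words}. A word is a node, an arc, an integer at most $m+1$ or a punctuation mark, so there are $O(m)$ different words.

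In each class we may choose an arbitrary member as a {\it guide}. Everything about the guide is then common to the class, at no cost in words. We will arrange that after $O(K\log^3m)$ words each class has a single flow that is optimal for all its members. Since there are $\exp(O(K\log^4m))$ classes this proves the theorem.

The final flow need not be $v_c$. Indeed if $c$ has many optimal flows then $v_c$ may have no short description. So there are two stages. The first learns $v_c$ on the arcs that matter to $c$, and the second fills in the other arcs.

\subsection{Residual Graphs}

For $z\in\{0,1\}^m$ let $G_z$ be $G$ with the arcs $\{e:z(e)=1\}$ reversed. Write $u\oplus z$ for the set of arcs where $u$ and $z$ differ. Then $\partial u-\partial z$ is the outdegree minus the indegree of $u\oplus z$ in $G_z$. A set of arcs is {\it balanced} if the two degrees agree at each node. A {\it trail} is a nonempty directed walk with no repeated arc.

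\begin{lemma}\label{lengths}
For each $c\in\A$ there are arc lengths $\ell_c\ge0$ with $g_c(u)=\ell_c(u\oplus v_c)$ for every flow $u$. Each closed walk in $G_{v_c}$ has length zero or at least $1$.
\end{lemma}

\begin{proof}
Give arc $e$ of $G_{v_c}$ the cost $c(e)$, or $-c(e)$ if it is reversed. The total cost of $u\oplus v_c$ is $g_c(u)$. Flipping $v_c$ along a directed cycle gives a flow. Hence each cycle has cost zero or at least $1$, and so does each closed walk. Since no cycle is negative, we can add differences of node potentials to make all costs nonnegative. This does not change the cost of a closed walk or a balanced set.
\end{proof}

Let $\dist_c$ be the directed distance in $G_{v_c}$. Call nodes $x,y$ {\it $c$-equivalent} if $\dist_c(x,y)=\dist_c(y,x)=0$. An arc is {\it $c$-free} if it has length zero and its ends are $c$-equivalent. Otherwise it is {\it $c$-forced}. We use two consequences of Lemma \ref{lengths}.

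\begin{enumerate}
\item[(F1)] A flow that agrees with $v_c$ on all $c$-forced arcs is optimal for $c$.
\item[(F2)] A walk in $G_{v_c}$ that has $c$-equivalent ends and contains a $c$-forced arc has length at least $1$.
\end{enumerate}

The first holds because free arcs have length zero. For the second, close the walk with a walk of length zero, and note that every arc on a closed walk of length zero is free.

\subsection{Bisection}

Both stages use the following procedure. Each member of a class starts with an ordered list of at most $q$ arc-disjoint trails, which we call {\it pending}. We are given a rule saying when a pending trail is {\it served} by a guide. One round has three steps.

\begin{enumerate}
\item Each member announces the first and last nodes of its pending trails, in order.
\item A guide is chosen in each new class. Note the pending trails of the guide have the announced ends.
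\item Each member announces which of its trails are not served. Served trails stop being pending. An unserved trail with one arc is announced, and stops being pending. Such an arc is called {\it named}. Each other unserved trail is replaced by its two halves.
\end{enumerate}

\begin{lemma}\label{bisect}
Suppose each member has at most $f$ unserved trails in each round. Then after $r$ rounds no trail is pending. Each member uses $O(q+fr)$ words and names at most $fr$ arcs.
\end{lemma}

\begin{proof}
In round $j$ each pending trail has at most $2^{r-j}$ arcs. In every round after the first there are at most $2f$ pending trails.
\end{proof}

\subsection{Learning the Forced Arcs}

The first stage cuts the network into smaller and smaller pieces. The next two lemmas describe one step. For them we fix a class $\C$, a number $s\ge2$ and a set $H$ of arcs. The {\it blocks} are the connected components of the undirected graph formed by all nodes and the arcs $H$. Write $v|_H$ for the vector that equals $v$ on $H$ and zero elsewhere. We assume
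\begin{equation}\label{inv}
\text{each block has at most $s$ nodes, and $\partial(v_c|_H)$ is the same for all $c\in\C$.}
\end{equation}
For $c,c'\in\C$ let $D(c,c')=(v_c\oplus v_{c'})\cap H$. By \eqref{inv} this set is balanced in $G_{v_c}$. By closeness its $\ell_c$-length is at most $K$.

Call a node {\it $c$-crowded} if it is $c$-equivalent to more than $s/2$ nodes of its block. The crowded nodes in one block are all equivalent. Let $X_c$ be the set of nodes that are not $c$-crowded.

\begin{lemma}\label{excursion}
For $c,c'\in\C$, at most $2K$ arcs of $D(c,c')$ have exactly one end in $X_c$. Moreover $D(c,c')$ contains at most $K$ arc-disjoint trails, with all nodes in $X_c$, that cover all but at most $2K$ of its $c$-forced arcs.
\end{lemma}

\begin{proof}
Decompose $D(c,c')$ into directed cycles of $G_{v_c}$. Each lies in one block. Cut each cycle at its crowded nodes, and leave it whole if it has none. Every piece has equivalent ends and no crowded interior node. By (F2) at most $K$ pieces contain a forced arc.

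An arc with exactly one crowded end joins inequivalent nodes, and so is forced. Hence it is the first or last arc of one of those pieces. This proves the first claim. For the second claim, delete from those pieces the arcs that meet a crowded node.
\end{proof}

A {\it $c$-split} is a partition of the nodes such that the $c$-crowded nodes of each block, if there are any, form one part, and every other part has at most $3s/4$ nodes. It {\it cuts} an arc whose ends are in different parts. The next lemma is proved in Appendix B.

\begin{lemma}\label{split}
Each $c\in\C$ has a list of $m+1$ $c$-splits with the following property. For each $c'\in\C$ some split on the list cuts only $O(K\log m)$ arcs of $D(c,c')$.
\end{lemma}

If every member had a unique optimum there would be no crowded nodes. One split from one guide would then shrink every block. In general we use several guides, chosen so that their uncrowded regions cover the arcs that $c$ needs to correct.

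\begin{lemma}\label{stage1}
After $O(K\log^3m)$ words each class has a vector $z\in\{0,1\}^m$ with $\|\partial z-\omega\|_1=O(K\log^2m)$ that agrees with $v_c$ on all $c$-forced arcs, for every member $c$.
\end{lemma}

\begin{proof}
Each class keeps a set $H$ and a number $s$ that satisfy \eqref{inv}. It also keeps values $z(e)$ for $e\notin H$, such that $z(e)=v_c(e)$ whenever $c$ is a member and $e\notin H$ is $c$-forced. At the start $H$ contains every arc and $s=2m$. While $s\ge2$ we perform the following step, which replaces $s$ with $3s/4$. Let $\C$ be the class at the start of the step. Choose any $c_0\in\C$ and write $D_c=D(c,c_0)$.

{\it Finding guides.} Each $c$ applies Lemma \ref{excursion} to $D_c$. It names the at most $2K$ uncovered forced arcs, and runs bisection on the at most $K$ trails. A trail is served by the guide $c'$ if all its nodes are in $X_{c'}$.

We claim at most $4K$ trails are unserved. The pending trails of $c'$ lie in $X_{c'}$, so the announced ends are in $X_{c'}$. Hence each unserved trail of $c$ has an arc with exactly one end in $X_{c'}$. Since $D_c\subset D(c',c)\cup D(c',c_0)$, Lemma \ref{excursion} gives
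\begin{equation}\label{cross}
\text{at most $4K$ arcs of $D_c$ have exactly one end in $X_{c'}$.}
\end{equation}
This proves the claim. Let $c_1,\ldots,c_r$ be the guides and $X=X_{c_1}\cup\ldots\cup X_{c_r}$. By Lemma \ref{bisect}, each $c$-forced arc of $D_c$ is named or has both ends in $X$. There are $O(Kr)$ named arcs.

{\it Cutting.} For each $j\le r$, member $c$ announces the index of a split on the list of $c_j$ that cuts $O(K\log m)$ arcs of $D(c_j,c)$. It also announces those arcs. Since $v_{c_j}$ is common to the class, this determines $v_c(e)$ for every $e\in H$ cut by the split. We now treat each $e\in H$ in one of three ways.
\begin{enumerate}
\item[(i)] If one of the $r$ splits cuts $e$, set $z(e)=v_c(e)$. This includes all arcs with exactly one end in $X$. It includes no arc with both ends outside $X$.
\item[(ii)] If both ends are outside $X$, set $z(e)=1-v_{c_0}(e)=v_c(e)$ if $e$ was named in this step, and $z(e)=v_{c_0}(e)$ otherwise.
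\item[(iii)] The remaining arcs are uncut and have both ends in $X$. They form the new set $H'$.
\end{enumerate}

The new values are common to the new class. They are correct on forced arcs, because an unnamed forced arc of type (ii) is not in $D_c$. A block of $H'$ that meets $X_{c_j}$ lies in an uncrowded part of the $j$th split, and so has at most $3s/4$ nodes. Nodes outside $X$ meet no arc of $H'$. At a node in $X$ all removed arcs have type (i), so $\partial(v_c|_{H'})$ is the same for all members. Thus \eqref{inv} holds for $H'$ and $3s/4$.

{\it Counting.} After $O(\log m)$ steps we have $s<2$. Then $H$ is empty and $z$ is fully defined. Each step uses $O(Kr\log m)$ words, which gives the stated total.

In one step, the arcs that receive a value $z(e)\ne v_c(e)$ are the unnamed arcs of $D_c$ with both ends outside $X$. The set $D_c$ is balanced. By \eqref{cross} at most $4Kr$ of its arcs have exactly one end in $X$, and $O(Kr)$ are named. Hence each step contributes a vector of $1$-norm $O(Kr)$ to $\partial z-\partial v_c=\partial z-\omega$. Sum over the steps to complete the proof.
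\end{proof}

\subsection{Repairing the Flow}

The vector $z$ need not be a flow. The second stage repairs it along free arcs, using trails borrowed from the guides.

\begin{lemma}\label{stage2}
Suppose a class has a vector $z\in\{0,1\}^m$ that agrees with $v_c$ on all $c$-forced arcs, for every member $c$. Suppose $\|\partial z-\omega\|_1=2q>0$. After $O(q+Kr)$ more words, each new class has a vector $z'$ with the same agreement property and
$$\|\partial z'-\omega\|_1\le2q\left(1-\frac1{r+1}\right).$$
\end{lemma}

\begin{proof}
Regard the positive entries of $\omega-\partial z$ as supplies and the negative entries as demands. In $G_z$ the set $v_c\oplus z$ contains $q$ arc-disjoint paths that carry the supplies to the demands. All their arcs are $c$-free. Each member runs bisection on these paths. The $i$th pending trail of $c$ is served by the guide $c'$ if the $i$th pending trail $T_i$ of $c'$ has only $c$-free arcs.

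We claim at most $K$ trails are unserved. The ends of $T_i$ are $c$-equivalent, since they are also joined by the $i$th trail of $c$. If an arc $e$ of $T_i$ is $c$-forced then $v_c(e)=z(e)\ne v_{c'}(e)$. Hence $e$ belongs to $v_{c'}\oplus v_c$ and has the same direction in $G_z$ and $G_{v_c}$. Replace each $c$-free arc of $T_i$ by a walk of length zero in $G_{v_c}$ with the same start and end. Now (F2) shows that if $T_i$ has any $c$-forced arcs, their total $\ell_c$-length is at least $1$. The $T_i$ are arc-disjoint and $\ell_c(v_{c'}\oplus v_c)\le K$. This proves the claim, and Lemma \ref{bisect} bounds the number of words.

Let $B$ consist of the named arcs, together with the arcs of every guide's trail $T_i$ for which trail $i$ was served. This set is common to the new class, and its arcs are $c$-free for every member $c$. Take any member and replace each of its served trails by the corresponding trail of the guide. We get $q$ walks in $G_z$ that use only arcs of $B$ and carry the supplies to the demands. Each arc is used at most once by each guide and at most once as a named arc.

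Dividing by $r+1$ gives a fractional flow of value $q/(r+1)$ that respects unit capacities on $B$. By integrality of maximum flows, $B$ contains at least $q/(r+1)$ arc-disjoint paths from supplies to demands that exceed no supply or demand. Choose such paths once for the whole class, and flip $z$ along them to get $z'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
Apply Lemma \ref{stage1} and then apply Lemma \ref{stage2} until $q=0$. The initial value $q_0$ is $O(K\log^2m)$ and is also at most $m$. Hence there are $O(r\log m)$ applications, and the values of $q$ sum to at most $(r+1)q_0$. In total each member uses $O(K\log^3m)$ words. Each final class has a flow $z$, and by (F1) this flow is optimal for every member. These flows form a transversal of size $\exp(O(K\log^4m))$.
\end{proof}

\section{Lower Bounds}

Write $\B(k)$ for the Birkhoff polytope, the convex hull of the $k\times k$ permutation matrices. Call an algorithm on $\B(k)$ {\it entrywise regularised} if $x_{n+1}$ minimises
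$$(b_1+\ldots+b_n)\cdot x+\sum_{i,j}f_n(x_{ij})$$
for some convex $f_n:[0,1]\to\RR$ that may depend on the past. This includes FTL and Lazy Gradient Descent started from the centre. It also includes the Barrier algorithm proposed in \cite{AL}, with equal weights on the facets.

\begin{theorem}\label{lower}
(a) Let $\Gamma$ be a symmetric convex neighbourhood of the origin. Let $[u,v]$ be an edge of $\PP$, and suppose $b\in\Gamma$ has $\sigma=b\cdot(u-v)>0$. For all small enough $\DD$, every algorithm has pseudo-regret $\Omega(\sigma^2/\DD)$ against some i.i.d opponent with costs in $\Gamma$ and gap $\DD$.

(b) Let $k\ge16$ and $\DD\le1/(2k)$. There is an i.i.d opponent on $\B(k)$ with $L=1$ and gap $\DD$, against which every entrywise regularised algorithm has pseudo-regret $\Omega(k/\DD)$. The same holds for Hedge with any nonnegative rates, which may depend on the past.

(c) For $d\ge24$ there is a $0/1$ polytope in $\RR^d$ with the following property. For all $\DD\le1/4$, every algorithm has pseudo-regret $\Omega(d/\DD)$ against some i.i.d opponent with $L=1$ and gap at least $\DD$.
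\end{theorem}

\begin{proof}
(a) Choose $c\in\Gamma$ whose set of minimisers on $\PP$ is $[u,v]$. Consider the two opponents $a_n=(c+\xi_nb)/2$, where the $\xi_n$ are independent signs with mean $2\DD/\sigma$ or $-2\DD/\sigma$. For small $\DD$ both have gap $\DD$. One has unique optimum $u$ and the other $v$. So their functions $g$ sum to at least $\DD$ everywhere on $\PP$. The relative entropy between them is $O(\DD^2/\sigma^2)$ per turn. By Pinsker's inequality the two histories are within total variation $1/2$ for the first $\Omega(\sigma^2/\DD^2)$ turns. On each such turn the two expected values of $g(x_n)$ sum to at least $\DD/2$.

(b) Let $a$ have entries $\DD$ below the diagonal and zero elsewhere. The identity $\iota$ is the unique optimum and the gap is $\DD$. To get $a_n$, choose $i\in\{3,\ldots,k\}$ uniformly and add $\pm1/2$ to entry $(i,i)$ with a uniform sign. Then \eqref{intrinsic} holds with $L=1$.

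Let $Z_i$ be the sum of the signs given to $i$ in the first $n$ turns, and let $Z=\sum_i\max\{Z_i,0\}$. Let $v$ be the cycle that visits $I=\{1,2\}\cup\{i:Z_i>0\}$ in increasing order. It has one entry below the diagonal, so
\begin{equation}\label{lucky}
(a_1+\ldots+a_n)\cdot(v-\iota)=n\DD-Z/2.
\end{equation}
Write $k'=k-2$ and suppose $\mu=n/k'\ge1$. We have $\Ex[Z_i^2]=\mu$ and $\Ex[Z_i^4]\le\mu+3\mu^2\le4\mu^2$. H\"older's inequality gives $\Ex|Z_i|\ge\sqrt\mu/2$. Hence $\Ex[Z]\ge\sqrt{k'n}/4$, while $\Ex[Z^2]\le k'n$. By the Paley--Zygmund inequality $Z\ge\sqrt{k'n}/8$ with probability at least $1/64$. So \eqref{lucky} is negative with probability at least $1/64$ whenever $k'\le n<k'/(256\DD^2)$. There are $\Omega(k/\DD^2)$ such turns. It remains to show $g(x_{n+1})\ge\DD/2$ when \eqref{lucky} is negative.

Hedge then gives $v$ at least as much weight as $\iota$. So $\iota$ has weight at most $1/2$ and the claim holds. For a regularised algorithm suppose $x=x_{n+1}$ has $g(x)<\DD/2$. Write $x$ as a mixture of permutations. The weight of $\iota$ exceeds $1/2$, so the diagonal entries of $x$ exceed $1/2$ and the others are below $1/2$. For small $\tau>0$ the point $x+\tau(v-\iota)$ is in $\B(k)$. In each row of $I$ it moves mass $\tau$ from a larger entry to a smaller one. By convexity this does not increase the regulariser. It strictly decreases the linear term, which contradicts the choice of $x$.

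(c) By the Gilbert--Varshamov bound there is a set $\V\subset\{0,1\}^d$ with $\log V\ge d/8$ and all Hamming distances at least $d/4$. Choose $v\in\V$ uniformly. Let $a_n$ be a uniform coordinate vector $e_i$ times a sign with mean $4\DD(1-2v(i))$. Then $g(u)=4\DD\|u-v\|_1/d\ge\DD$ for every other vertex $u$. The first $n$ cost vectors carry at most $16n\DD^2$ nats of information about $v$. A point of $\PP$ has $g<\DD/2$ for at most one choice of $v$. By Fano's inequality $g(x_{n+1})\ge\DD/2$ with probability at least $1/2$ for all $n\le\log(V)/(64\DD^2)$.
\end{proof}

On a $0/1$ polytope we can take $\Gamma$ to be the set defined by \eqref{intrinsic} and $b=\pm Le_i$ for a coordinate where $u$ and $v$ differ. Then (a) gives $\Omega(L^2/\DD)$. Hence Theorem \ref{main} is optimal up to the logarithm on every $0/1$ flow polytope.

\section{Examples}

All five examples of \cite{AL} are flow polytopes. The simplex is the set of unit flows across $d$ parallel arcs. The cube comes from a chain of $d$ pairs of parallel arcs. The Birkhoff polytope comes from the complete bipartite digraph with $k^2$ arcs. The permutahedron is its image under $x\mapsto(\sum_jjx_{ij})_{i\le k}$, and doubling each arc to carry a sign gives the signed permutahedron. Paths between two nodes of an acyclic digraph are also flows.

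The upper bounds never use that the elements of $\V$ are extreme points. Hence they also cover integer flows with integer capacities, as in transportation problems. Replace each arc by parallel unit arcs, so that $m$ is the total capacity and $\DD$ is the gap among integer flows. This reduction creates many optimal flows, so it relies on our not assuming uniqueness.

Theorem \ref{general} applies outside networks too. Consider the bases of a matroid on $m$ elements, for example spanning trees. Given a $K$-close family, fix one of its bases $u=v_{c_0}$. For each $c$ let $v$ be an optimal base nearest to $u$. By \cite{Brualdi} we can pair $v\setminus u$ with $u\setminus v$ so that each single exchange turns $v$ into a base. None of these bases is optimal, so each exchange costs at least $1$. The costs sum to $g_c(u)\le K$. Hence the bases within $K$ exchanges of $u$ form a transversal and $\kappa\le2\log(m+1)$.

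\begin{table}[!h]\centering\def\arraystretch{1.3}
\begin{tabular}{l|c|c|c|c}
Polytope&Gradient Descent \cite{AL}&Hedge \cite{MG}&This paper&Theorem\\\hline
$d$-Simplex&$d$&$\log d$&$\log d$&\ref{general}\\
$d$-Cube&$d$&$d$&$\log^5d$&\ref{paths}\\
Birkhoff polytope $\B(k)$&$k^2$&$k\log k$&$\log^6k$&\ref{main}\\
(Signed) permutahedron&$k$&$k\log k$&$\log^6k$&\ref{main}\\
Paths, $m$ arcs&&$m$&$\log^5m$&\ref{paths}\\
Flows, $m$ arcs&&$m$&$\log^6m$&\ref{main}\\
Matroid bases, $m$ elements&&$m$&$\log^3m$&\ref{general}\\\hline
\end{tabular}
\caption{Order of the pseudo-regret bounds under \eqref{intrinsic}, in units of $L^2/\DD$. In the last three rows the Hedge entry uses $\log V\le m$.}
\end{table}

\subsection{Discussion}

The first two rows are included for comparison only. Hedge is already optimal on the simplex, and the cube splits into one-dimensional problems. For the Birkhoff polytope Theorem \ref{lower}(b) shows the improvement is over the earlier algorithms themselves and not only over their analysis. For the permutahedra we claim no matching lower bound.

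On $\B(k)$ our bound is nearly optimal for every norm on the costs. Let $\Gamma$ be the unit ball and let $L$ be the least constant for which \eqref{intrinsic} holds on $\Gamma$. Any two vertices of $\B(k)$ are joined by at most two edges \cite{BR}. So Theorem \ref{lower}(a) applies with $\sigma\ge L/2$. For small $\DD$ the optimal pseudo-regret therefore lies between $\Omega(L^2/\DD)$ and $O(L^2\log^6(k)/\DD)$. For the Euclidean ball $L^2=2k$, and the lower bound shows the Gradient Descent bound of \cite{AL} is optimal. The large gains come from costs like those in Theorem \ref{lower}(b), where the noise on each turn affects only a few items.

Lemma \ref{shortlist} also has an offline consequence. Take $t$ to be a large multiple of $L^2\log^4(m)/\DD^2$ and use one more batch to choose from the shortlist. This finds an exactly optimal flow with probability $3/4$ from $O(L^2\log^5(m)/\DD^2)$ samples. The usual bound for minimising the sample average is $O(L^2\log(V)/\DD^2)$.

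\section{Computational Cost}

The transversals in Lemma \ref{shortlist} can be computed, since a linear program decides whether a given set of vertices is the optimal set for some $c\in\A_j$. However we know no way to do this in time polynomial in $m$. For paths we can replace the lists by dynamic programming.

\begin{theorem}\label{paths}
Let $\V$ be the set of paths between two nodes of an acyclic digraph with $m$ arcs. There is an algorithm with regret $O(L\sqrt{N\log V})$ and pseudo-regret $O(L^2\log^5(m)/\DD)$ that uses $m^{O(1)}$ arithmetic operations per turn.
\end{theorem}

For comparison, Hedge and FTL can suffer $\Omega(L^2m/\DD)$ on paths. Join the two nodes by one arc of cost zero. Join them also by an arc of cost $\DD$ followed by a chain of $k'$ parallel pairs. On each turn add $\pm1/2$ to the first arc of a uniform pair. The best path through the chain has total cost distributed as \eqref{lucky}, and the same proof applies.

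We prove Theorem \ref{paths} through a more general lemma. A {\it program} of depth $J\ge1$ has states on levels $0,\ldots,J$. A state on level $0$ has one {\it solution}, a vector in $\RR^d$. A state on level $j\ge1$ has between $1$ and $M$ {\it options}. Each option is a pair of states on level $j-1$. The solutions of the state are the sums $u'+u''$, where $u'$ and $u''$ solve the two states of some option.

\begin{lemma}\label{dp}
Suppose $\V$ is the set of solutions of a state on level $J$. Let $\lambda=\log(16J2^JM)$. There is a $(2J^2\lambda,J)$-shortlist routine that, given the batch averages, runs in time polynomial in $d$ and the size of the program.
\end{lemma}

\begin{proof}
We compute one solution $\hat u(\sigma)$ for each state $\sigma$, using a fresh batch for each level. On level $0$ there is no choice. On level $j$ let $\hat u(\sigma)$ minimise the batch average $\hat a_j$ among the vectors $\hat u(\sigma')+\hat u(\sigma'')$, where $(\sigma',\sigma'')$ is an option of $\sigma$. Return the solution of the top state.

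Fix a derivation of an optimal vertex $v^*$. This is a binary tree in which each node $I$ has a state $\sigma_I$ and a solution $v_I^*$. Substituting any solution of $\sigma_I$ for $v_I^*$ in $v^*$ gives an element of $\V$. Hence the excess $a\cdot(\hat u(\sigma_I)-v_I^*)$ is zero or at least $\DD$. Let $v_j\in\V$ be the sum of $\hat u(\sigma_I)$ over the tree nodes on level $j$. Then $v_0=v^*$, the output is $v_J$, and $g(v_j)$ is the total excess on level $j$. Suppose $q_j$ nodes on that level have positive excess. Then $q_j\le\min\{g(v_j)/\DD,2^J\}$.

Form $v'$ from $v_{j-1}$ by substituting $\hat u(\sigma_I)$ for the solutions of the two children of $I$, at those $q_j$ nodes only. We have
$$g(v')\ge g(v_j)\qquad\text{and}\qquad\hat a_j\cdot v'\le\hat a_j\cdot v_{j-1}.$$
Given the earlier batches, $v_{j-1}$ is fixed and there are at most $(2^JM)^q$ possible vectors $v'$ with $q_j=q$. By \eqref{hoeffding}, except with probability $\sum_{q\ge1}(16J)^{-q}\le1/(8J)$, each has $(a-\hat a_j)\cdot(v'-v_{j-1})\le\sqrt{2q\lambda/t}$. So with probability at least $7/8$ we have
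$$g(v_j)\le g(v_{j-1})+\sqrt{2q_j\lambda/t}\qquad\text{for all }j.$$
The bound $q_j\le g(v_j)/\DD$ gives $\sqrt{g(v_j)}\le\sqrt{g(v_{j-1})}+\sqrt{2\lambda/(t\DD)}$, and so $g(v_J)\le2J^2\lambda/(t\DD)$. The bound $q_j\le2^J$ gives $g(v_J)\le J\sqrt{2^{J+1}\lambda/t}$. These are the two bounds in \eqref{short}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{paths}]
Subdivide arcs so that none are parallel. On level $j$ take one state for each pair $(x,y)$ joined by a path with at most $2^j$ arcs, allowing the empty path. Its options are the pairs of states $(x,z),(z,y)$ on level $j-1$. This program has $J=O(\log m)$ and $M=O(m)$. Now apply Lemmas \ref{dp}, \ref{champion} and \ref{mix}. The Hedge action on paths can be computed in polynomial time \cite{TW}.
\end{proof}

\subsection{Efficient Learning of Permutations}

The main open problem is whether a polynomial-time algorithm can achieve pseudo-regret $L^2\log^{O(1)}(k)/\DD$ on $\B(k)$. Theorem \ref{lower}(b) rules out the obvious candidates. For paths the decomposition into subproblems is known in advance, whereas in Section 3 it depends on the guides. We do not know whether this difference reflects a true computational barrier.

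\subsection{Other Polytopes}

We have not tried to optimise the exponent $6$, and it makes the improvement an asymptotic one. It would be interesting to know the true gap entropy of $\B(k)$. We also do not know whether the gap entropy is polylogarithmic for nonbipartite matchings, matroid intersections, or all totally unimodular $0/1$ systems. By Theorem \ref{general} a positive answer would give the corresponding universal algorithm.

\begin{thebibliography}{99}\small
\bibitem{AL} D. Anderson and D. Leith. Lazy online gradient descent is universal on polytopes. arXiv:2004.01739, 2020.
\bibitem{BR} M. Balinski and A. Russakoff. On the assignment polytope. {\it SIAM Review} 16, 1974.
\bibitem{Brualdi} R. Brualdi. Comments on bases in dependence structures. {\it Bull. Austral. Math. Soc.} 1, 1969.
\bibitem{CKR} G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. {\it SIAM J. Comput.} 34, 2005.
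\bibitem{Chen} L. Chen, A. Gupta, J. Li, M. Qiao and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. {\it COLT}, 2017.
\bibitem{FlipFlop} S. de Rooij, T. van Erven, P. Gr\"unwald and W. Koolen. Follow the leader if you can, hedge if you must. {\it JMLR} 15, 2014.
\bibitem{ENSS} G. Even, J. Naor, B. Schieber and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. {\it Algorithmica} 20, 1998.
\bibitem{Fan} Z. Fan, A. Maiti, K. Jamieson, L. Ratliff and G. Farina. On the universal near optimality of Hedge in combinatorial settings. {\it NeurIPS}, 2025.
\bibitem{FGT} S. Fenner, R. Gurjar and T. Thierauf. Bipartite perfect matching is in quasi-NC. {\it STOC}, 2016.
\bibitem{Gaillard} P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. {\it COLT}, 2014.
\bibitem{Huang} R. Huang, T. Lattimore, A. Gy\"orgy and C. Szepesv\'ari. Following the leader and fast rates in linear prediction: curved constraint sets and other regularities. arXiv:1702.03040, 2017.
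\bibitem{KS} J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. {\it NeurIPS}, 2020.
\bibitem{SAA} A. Kleywegt, A. Shapiro and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. {\it SIAM J. Optim.} 12, 2002.
\bibitem{KGE} W. Koolen, P. Gr\"unwald and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. {\it NeurIPS}, 2016.
\bibitem{MG} J. Mourtada and S. Ga\"iffas. On the optimality of the Hedge algorithm in the stochastic regime. {\it JMLR} 20, 2019.
\bibitem{Sani} A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. {\it NeurIPS}, 2014.
\bibitem{Savitch} W. Savitch. Relationships between nondeterministic and deterministic tape complexities. {\it J. Comput. System Sci.} 4, 1970.
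\bibitem{Seymour} P. Seymour. Packing directed circuits fractionally. {\it Combinatorica} 15, 1995.
\bibitem{TW} E. Takimoto and M. Warmuth. Path kernels and multiplicative updates. {\it JMLR} 4, 2003.
\bibitem{TI} T. Tsuchiya and S. Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. {\it NeurIPS}, 2024.
\end{thebibliography}

\section*{Appendix A: Probability}

\begin{proof}[Proof of Lemma \ref{moments}]
Fix $n\ge1$ and an optimal vertex $v^*$. Write $\eta=\sqrt{\log(V)/n}$ and
$$\zeta=\frac1{\sqrt{n\log V}}\max_{v\in\V}\sum_{i\le n}(a-a_i)\cdot(v-v^*)\ge0.$$
By \eqref{hoeffding} we have $P(\zeta>x)\le V^{1-x^2/2}\le2^{1-x^2/2}$ for $x\ge2$. Hence $\Ex[(1+\zeta)^8]=O(1)$.

Let $\pi(v)$ be the normalised Hedge weight on turn $n+1$ and write $y(v)=g(v)/\eta$. Comparing with the weight of $v^*$ gives $\pi(v)\le V^{\zeta-y(v)}$. If $y(v)\ge2(\zeta+1)$ this is at most $V^{-1}2^{-y(v)/2}$. Therefore
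$$Q:=\sum_v\pi(v)g(v)^4=O\big(\eta^4(1+\zeta)^4\big).$$
Jensen's inequality gives $g(w_{n+1})\le Q^{1/4}$. Since each vertex has $g(v)\le g(v)^4/\DD^3$, we also have $g(w_{n+1})\le Q/\DD^3$. Hence
$$\sqrt{\Ex[g(w_{n+1})^2]}=O\left(\min\left\{\sqrt{\frac{\log V}n},\frac{\log^2V}{n^2\DD^3}\right\}\right).$$
Sum the first bound over $n\le\log(V)/\DD^2$ and the second over the remaining $n$.
\end{proof}

\section*{Appendix B: Splitting the Blocks}

\begin{proof}[Proof of Lemma \ref{split}]
We construct a random $c$-split such that, for each $c'\in\C$, the expected number of cut arcs of $D=D(c,c')$ is $O(K\log m)$. This is enough. By Markov's inequality one sample cuts at most twice the bound with probability at least $1/2$. There are at most $2^m$ possible sets $D$, so $m+1$ independent samples work for all of them with positive probability.

A block with crowded nodes is divided into its crowded and uncrowded nodes. There are fewer than $s/2$ of the latter. By Lemma \ref{excursion} this cuts at most $2K$ arcs of $D$ over all such blocks.

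Now let $Q$ be a block with no crowded nodes. For $z\in Q$ define
$$B^+(z)=\{y\in Q:\dist_c(z,y)<1/2\},\qquad B^-(z)=\{y\in Q:\dist_c(y,z)<1/2\}.$$
By Lemma \ref{lengths} each node in both balls is equivalent to $z$. So the intersection has at most $s/2$ nodes, and one of the balls has at most $3s/4$. Let $Q^+$ be the set of $z$ with $|B^+(z)|\le3s/4$ and let $Q^-=Q\setminus Q^+$.

Choose $\rho$ uniformly from $(0,1/2)$ and independently choose a uniform ordering of $Q$. Assign each $y\in Q$ to the first $z\in Q^+$ with $\dist_c(z,y)\le\rho$. If there is none then $y\in Q^-$, and we assign $y$ to the first $z\in Q^-$ with $\dist_c(y,z)\le\rho$. The nodes assigned to one centre form a {\it cluster} with at most $3s/4$ nodes. Arrange the clusters in a line. First come those with centres in $Q^-$ in the random order, and then those with centres in $Q^+$ in the reverse order.

Let $e$ be an arc of $G_{v_c}$ from $x\in Q$ to $y\in Q$. Call $e$ {\it bad} in either of two cases:
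\begin{enumerate}
\item[(1)] $x$ is assigned to some $z\in Q^+$ and $\dist_c(z,y)>\rho$;
\item[(2)] $y$ is assigned to some $z\in Q^-$ and $\dist_c(x,z)>\rho$.
\end{enumerate}
Suppose $e$ is not bad. If $x$ has its centre in $Q^+$, then $y$ has the same or an earlier centre in $Q^+$. If both centres are in $Q^-$, then the centre of $x$ is the same as that of $y$ or earlier. In the remaining case $x$ has its centre in $Q^-$ and $y$ in $Q^+$. So only bad arcs point backwards along the line.

To bound the probability of (1), sort $Q^+$ as $z_1,z_2,\ldots$ by increasing distance to $x$. If (1) occurs with centre $z_j$ then
$$\dist_c(z_j,x)\le\rho<\dist_c(z_j,x)+\ell_c(e),$$
and $z_j$ precedes $z_1,\ldots,z_{j-1}$ in the random order. These two events are independent and have probabilities at most $2\ell_c(e)$ and $1/j$. Case (2) is symmetric. Summing over $j\le2m$, the arc is bad with probability at most $4\ell_c(e)(1+\log2m)$.

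Take the first cluster at which the cumulative size exceeds $|Q|/2$. Divide $Q$ into the nodes before this cluster, the cluster itself, and the nodes after it. Each part has at most $3s/4$ nodes. Since $D$ is balanced, it crosses each of the two dividing lines equally often in both directions. So the number of cut arcs of $D$ in $Q$ is at most four times the number of bad arcs. Sum over the blocks and use $\ell_c(D)\le K$. The expected number of cut arcs is at most $2K+16K(1+\log2m)$.
\end{proof}

\end{document}
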